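# Finite-Time Instance-Optimal Algorithm for Reinforcement Learning with Multinomial Logit Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for reinforcement learning with multinomial logit (MNL) function approximation have been refined from worst-case to variance-adaptive. We determine how far data-dependent refinement can go. A single algorithm matches every regret guarantee that any algorithm can certify from its own data, on every instance and for every number of episodes, up to a factor $\tilde O(\rho D^2)$. Here $D$ is the number of parameters and $\rho$ bounds the ratio of a transition probability under two parameters. The factor is optimal up to logarithms, and it does not involve gaps, reachability, or the numbers of states and actions. We also bound the best guarantee at each instance from both sides by an explicit experimental design problem. With a different polynomial factor, the first result extends to unknown reachable sets and to all tabular MDPs.

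## 1 Introduction

A reinforcement learning (RL) agent must control a system while learning how it moves. For tabular Markov decision processes (MDPs), the worst-case cost of doing so is well understood (Azar et al., 2017). Large state spaces call for parametric models, and the MNL-MDP of Hwang and Oh (2023) describes transitions by a softmax of known features.

Worst-case bounds say little about the instance that the agent actually faces. Kim, Oh, Iyengar and Zeevi (2026) therefore seek a guarantee that follows the realized sample path and is *instance-wise optimal*. They measure difficulty by the transition variance along the path, and they state a path-dependent lower bound at any given parameter.

This goal meets two obstacles. First, no positive lower bound can hold for all algorithms at a fixed instance, because one of them always plays the optimal policy of that instance. Second, variance does not determine difficulty. There are instances on which their algorithm has regret of order $\sqrt K$ over $K$ episodes while polylogarithmic regret is achievable (Proposition 10).

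A data-dependent guarantee gives a way past the first obstacle. It is a number computed from the sample path that bounds the regret *whichever parameter is true*. We call it a certificate. An algorithm may guess the instance, but it must verify the guess before it can announce a small certificate. Thus every instance $\theta$ has a meaningful best certificate $\mathrm{OPT}_K(\theta)$, optimized over all algorithms, including those designed for $\theta$. We ask how large this quantity is, and whether one algorithm can attain it at all instances at once.

**Table 1.** Instance-dependent regret guarantees. Here $d$ is the dimension per step, $H$ is the episode length, $\sigma_{k,h}$ and $\bar\sigma$ are variance parameters, and $g(\theta)$ is the Graves–Lai constant.

| Paper | Regret bound | Lower bound applies to |
|---|---|---|
| Kim et al. (2026) | $\tilde O\big(dH(\sum_{k,h}\sigma_{k,h}^2)^{1/2}\big)$ plus burn-in, as stated there | a constructed MDP |
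| Boudart et al. (2026) | $\tilde O(dH^2\bar\sigma\sqrt K)$ plus burn-in | a constructed MDP |
| Graves and Lai (1997); Dong and Ma (2023) | $(g(\theta)+o(1))\log K$ | each regular instance, as $K\to\infty$ |
| Wagenmaker and Foster (2023) | $(1+\varepsilon)g(\theta)\log K$ plus a class-dependent term | each regular instance, as $K\to\infty$ |
| **This work** | $\tilde O(\rho D^2)\,(\mathrm{OPT}_K(\theta)+H)$ | **each instance, at finite $K$**, for certificates |

Our contributions are the following.

- **Instance-optimal regret at finite horizons.** One algorithm attains the best certificate at every instance up to a factor $\tilde O(\rho D^2)$ (Theorem 4). It needs no gap, unique optimal policy or feature diversity. On finite spaces the factor can be made independent of $\rho$, and the reachable sets may be unknown (Corollary 5).
- **Optimality of the factor.** No algorithm, with or without certificates, improves the factor $\rho D^2$ by more than logarithms (Theorem 6).
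- **A lower bound at every given instance.** The best certificate is bounded from both sides by a local modulus of the model (Theorem 7). The lower bound holds for every feature map and parameter, with absolute constants.
- **An extrapolation inequality.** Both bounds follow from one inequality, which uses log-concavity of the likelihood to control regret outside a confidence region (Lemma 3).

These results are statistical. We do not claim computational efficiency.

## 2 Related Works

After Hwang and Oh (2023), Cho et al. (2024) and Li et al. (2024) removed the curvature constant $\kappa$ from the leading term of the regret, and Park et al. (2025) proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound. Kim et al. (2026) and Boudart et al. (2026) give variance-dependent bounds. Their lower bounds concern specially constructed MDPs, as does the local bound of Abeille et al. (2021) for logistic bandits on the sphere. Our proofs use none of these results.

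Asymptotic instance optimality goes back to Lai and Robbins (1985) and Graves and Lai (1997). Lattimore and Szepesvári (2017) showed that optimism can miss it, and Dong and Ma (2023) attained it in general decision problems. The closest finite-time work is Wagenmaker and Foster (2023). They nearly attain the exact coefficient of $\log K$, with an additive term that depends on the model class and, in their examples, on inverse minimum gaps. We give up the exact coefficient and obtain a multiplicative guarantee that does not presuppose logarithmic regret.

Our modulus is a Kullback–Leibler version of the constrained decision-estimation coefficient (Foster, Golowich and Han, 2023; see also Foster et al., 2021), evaluated at one reference model and maximized over horizons. The upper bounds in that theory take a supremum over reference models. Ours use only the true one.

Certificates in RL are due to Dann et al. (2019). Comparison with every correct algorithm on every input is instance optimality in the sense of Fagin et al. (2003), and learning by verifying hypotheses appears in Hegedűs (1995). We use the likelihood confidence sets and eluder-type counting of optimistic maximum likelihood (Russo and Van Roy, 2013; Liu et al., 2022), with optimism applied to the difficulty of a model in place of its value.

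## 3 Multinomial Logit Markov Decision Process

An episode has $H$ steps and starts from a known initial distribution. Rewards are known and lie in $[0,1]$. The state and action spaces may be infinite, and all maps are assumed measurable. We write $z=(h,s,a)$ for a step, state and action. Policies may be randomized and history dependent, so a mixture of policies is a policy.

**Definition 1 (MNL-MDP).** Each $z$ has a known finite reachable set $\mathcal S_z$ and known features $\phi(z,s')\in\mathbb R^D$. The next state has law

$$
P_z(s';\theta)=\frac{\exp(\phi(z,s')^\top\theta)}{\sum_{\tilde s\in\mathcal S_z}\exp(\phi(z,\tilde s)^\top\theta)} .
$$

The true parameter $\theta^\star$ lies in a known compact convex set $\Theta$. We assume $\|\phi\|\le B_\Phi$ and $\|\theta\|\le B_\theta$ on $\Theta$, with $B:=B_\Phi B_\theta\ge1$.

A separate $d$-dimensional parameter for each step, as in Kim et al. (2026), is the case $D=dH$. Fix $\rho\ge e$ such that $P_z(s';\theta)\le\rho P_z(s';\theta')$ for all $z,s'$ and $\theta,\theta'\in\Theta$, and let $b=\log\rho$. The constant $\rho$ plays the role of $\kappa^{-1}$, and $\rho=e^{4B}$ is always valid.

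Let $V_\pi(\theta)$ be the expected return of $\pi$, and let $\Delta_\pi(\theta)=\sup_{\pi'}V_{\pi'}(\theta)-V_\pi(\theta)$. If $\pi_i$ is played in episode $i$, the regret under $\theta$ is $\mathrm{Reg}_k=\sum_{i\le k}\Delta_{\pi_i}(\theta)$.

**Definition 2 (Certificate).** An $n$-episode algorithm is *$\delta$-certified* if after each episode $k$ it announces $C_k\in[0,\infty]$, computed from its history and nondecreasing in $k$, such that

$$
\mathbb P_\theta(\mathrm{Reg}_k\le C_k\text{ for all }k\le n)\ge1-\delta\qquad\text{for every }\theta\in\Theta .
$$

The *best certificate* at $\theta$ is

$$
\mathrm{OPT}_n(\theta)=\inf\{R:\text{ some $\delta$-certified algorithm has }\mathbb P_\theta(C_n\le R)\ge1/2\}.
$$

It is nondecreasing in $n$ and at most $Hn$. Throughout, $K\ge16$ and $0<\delta\le e^{-8}K^{-2}$. The notation $\tilde O$ hides powers of logarithms of $K,H,B,\rho,1/\delta$, and in Corollary 5 also of the number of states.

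A high-probability worst-case bound is a constant certificate. The sum of bonuses in an optimistic analysis, plus its martingale term, is a data-dependent one. Section 4.1 shows that a valid bound in terms of realized transition variance also yields a certificate.

## 4 Multinomial Logit Likelihood Inequalities

Let $\mathrm{kl}_z(\theta,\theta')$ be the Kullback–Leibler divergence of $P_z(\cdot;\theta)$ from $P_z(\cdot;\theta')$, and let

$$
\mathrm{hel}_z(\theta,\theta')=1-\sum_{s'}\sqrt{P_z(s';\theta)P_z(s';\theta')}.
$$

Write $\mathrm{KL}_\pi$ and $\mathrm{Hel}_\pi$ for the same divergences between the laws of a whole episode under $\pi$. By the chain rule, $\mathrm{KL}_\pi(\theta,\theta')=\mathbb E^\pi_\theta\sum_h\mathrm{kl}_{z_h}(\theta,\theta')$. Hence $\mathrm{KL}_\pi$, like $\Delta_\pi$, is linear under mixing of policies.

### 4.1 Evidence Against a Parameter

Let $\mathcal L_k(\theta)$ be the negative log-likelihood of the transitions in the first $k$ episodes.

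The map $\theta\mapsto\log P_z(s';\theta)$ is $2B_\Phi$-Lipschitz. We can therefore split $\Theta$ into $N\le(1+8BK^2H)^D$ *cells* on which every such map varies by at most $1/(K^2H)$. Within a cell, $\mathcal L_k$ varies by at most $1$ for $k\le K$, and the law of $K$ episodes of any algorithm varies by at most $1/K$ in total variation. Put $L=\log(KN)$.

The first lemma is standard (Zhang, 2006).

**Lemma 1 (Likelihood Bound).** Fix $\theta,\vartheta$ and $x>0$. Under $\theta$, with probability at least $1-e^{-x}$, for all $k$,

$$
\sum_{i\le k}\sum_{h\le H}\mathrm{hel}_{z_{i,h}}(\theta,\vartheta)\le\tfrac12\big(\mathcal L_k(\vartheta)-\mathcal L_k(\theta)\big)+x .
$$

The same statement holds with $\sum_{i\le k}\mathrm{Hel}_{\pi_i}(\theta,\vartheta)$ on the left.

The variance of Kim et al. (2026) is $\sigma_z^2(\theta)=\max_{|f|\le1}\mathrm{Var}_{P_z(\cdot;\theta)}f$. From $p\le2q+2(\sqrt p-\sqrt q)^2$ we get $\sigma_z^2(\theta)\le2\sigma_z^2(\vartheta)+16\,\mathrm{hel}_z(\theta,\vartheta)$, and likewise with the parameters exchanged. By Lemma 1, maximum likelihood over one point per cell therefore estimates $\sum_{k,h}\sigma^2_{k,h}$ up to a factor $2$ and an additive $\tilde O(D)$.

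The next lemma says that a procedure which succeeds under $\vartheta$ must, under $\theta$, either succeed or collect evidence against $\vartheta$.

**Lemma 2 (Success or Evidence).** Consider a procedure with a bounded number of transitions, and an event $E$ determined by its transcript. Let $Y$ be the sum of $\mathrm{hel}_z(\theta,\vartheta)$ over its transitions. Then

$$
\mathbb P_\theta(E\text{ or }Y\ge1/32)\ge\mathbb P_\vartheta(E)-1/4 .
$$

### 4.2 Extrapolation of Regret

Suppose a policy is good at all parameters that $n$ episodes cannot distinguish from a hypothesis. It may still be bad at other parameters. Detecting this from observed returns can cost order $\sqrt n$, which is too much when the target regret is smaller. Log-concavity gives a sharper control.

**Lemma 3 (Extrapolation Inequality).** Let $\theta_0,\theta_1\in\Theta$, $t\in(0,1]$ and $\theta_t=(1-t)\theta_0+t\theta_1$. Abbreviate $\mathrm{KL}_\pi=\mathrm{KL}_\pi(\theta_0,\theta_1)$. For all policies $\pi$ and $\pi_0$,

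$$
\mathrm{KL}_\pi(\theta_0,\theta_t)\le t\,\mathrm{KL}_\pi,\qquad
\big|V_\pi(\theta_t)-(1-t)V_\pi(\theta_0)-tV_\pi(\theta_1)\big|\le Ht\,\mathrm{KL}_\pi, \tag{1}
$$

$$
\Delta_\pi(\theta_1)\le\Delta_{\pi_0}(\theta_1)+\frac{\Delta_\pi(\theta_t)+\Delta_{\pi_0}(\theta_0)}{t}+H(\mathrm{KL}_\pi+\mathrm{KL}_{\pi_0}). \tag{2}
$$

No constant here depends on $D$, $B$ or $\rho$.

## 5 Instance-Optimal MNL-MDP Algorithm

A *verifier* for $\vartheta$ with *price* $R(\vartheta)$ is a $\delta$-certified $n$-episode algorithm with $\mathbb P_\vartheta(C_n\le R(\vartheta))\ge1/2$. Every $\vartheta$ has a verifier of price $\mathrm{OPT}_n(\vartheta)+H$. Algorithm 1 repeatedly tries to verify the cheapest parameter that the data have not excluded.

> **Algorithm 1: Easiest Plausible Instance (EPI).**
>
> **Input:** an integer $M$ and, for $n=\lceil K/M\rceil$, a verifier and price for each $\vartheta\in\Theta$.
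>
> In each cell, choose a point whose price is within $H$ of the infimum over the cell. Call the set of these points $\mathcal N$. Repeat the following *round* until $K$ episodes have been played.
>
> 1. With $k$ episodes played so far, choose $\vartheta$ of least price in $\{\vartheta\in\mathcal N:\mathcal L_k(\vartheta)\le\min_{\mathcal N}\mathcal L_k+2L\}$.
> 2. Increase the announced certificate, initially zero, by $R(\vartheta)+H$.
> 3. Run a fresh copy of the verifier for $\vartheta$. Stop after $n$ episodes, or as soon as its own certificate exceeds $R(\vartheta)$.

Explicit verifiers come from the following design problem.

**Definition 3 (Local Modulus).** For real $y>0$,

$$
\omega_y(\theta)=\sup_{0<x\le y}\ \inf_{\mu}\ \sup\big\{x\,\Delta_\mu(\theta'):\theta'\in\Theta,\ x\,\mathrm{KL}_\mu(\theta,\theta')\le1\big\},
$$

where $\mu$ ranges over policies.

The inner problem asks for a policy whose regret over $x$ episodes is small at every parameter that those episodes cannot distinguish from $\theta$. Rescaling gives

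$$
\beta\,\omega_{y/\beta}(\theta)=\sup_{0<x\le y}\ \inf_\mu\ \sup\{x\Delta_\mu(\theta'):x\,\mathrm{KL}_\mu(\theta,\theta')\le\beta\}. \tag{3}
$$

We use the two radii

$$
\beta_-=\tfrac18\log\frac1{K^2\delta}\ge1,\qquad \beta_+=6Hb\log\frac{3N}{\delta}=\tilde O(HD).
$$

> **Algorithm 2: Design-Based Verifier for $\vartheta$, with $n\le K$ episodes.**
>
> Put $W=\beta_+\omega_{n/\beta_+}(\vartheta)+H$ and $R(\vartheta)=(5+\log_2K)W+3H\beta_+$. Let $\mathcal N$ contain one point from each cell.
>
> 1. For each $j\ge0$ with $2^j\le n$, use (3) to fix a policy $\mu_j$ such that $2^j\mathrm{KL}_{\mu_j}(\vartheta,\theta)\le\beta_+$ implies $2^j\Delta_{\mu_j}(\theta)\le W$.
> 2. Play $\mu_j$ in episodes $2^j,\dots,2^{j+1}-1$.
> 3. Reject at the first $k$ with $\mathcal L_k(\vartheta)-\min_{\mathcal N}\mathcal L_k>\log(2N)$, using only the data of this run. Announce $C_k=R(\vartheta)$ before rejection and $C_k=\infty$ from then on.

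## 6 Regret Analysis

**Theorem 4 (Instance-Optimal Regret of EPI).** Run Algorithm 1 with

$$
M=\big\lceil300\rho b^2DL\log(1+8KHB^2)\big\rceil=\tilde O(\rho D^2).
$$

The algorithm is $K\delta$-certified. For every $\theta^\star\in\Theta$, with probability at least $1-3/K$, its certificate satisfies $C_K\le24M(R(\theta^\star)+2H)$. In particular, with the prices $R=\mathrm{OPT}_n+H$, with probability at least $1-4/K$,

$$
\mathrm{Reg}_K\le C_K\le24M\big(\mathrm{OPT}_{\lceil K/M\rceil}(\theta^\star)+3H\big).
$$

The right side is at most $24M(\mathrm{OPT}_K(\theta^\star)+3H)$. If the best certificate grows like $n^\alpha$, the shorter horizon reduces the multiplicative loss to $O(M^{1-\alpha})$.

The factor need not be paid against a competitor chosen in advance. Run it alongside EPI, and give each episode to the algorithm whose certificate is currently smaller. If the smaller certificate is $C$, one algorithm has regret at most $C$, and the other had regret at most $C$ before its last episode. So $2C+H$ is a certificate for the combination, with the failure probabilities added. In particular, any known minimax bound can be retained.

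**Corollary 5 (Unknown Reachable Sets and Tabular MDPs).** Suppose there are $S$ states and $A$ actions. Replace $\Theta$ by any family of transition kernels, split into $N$ cells of total variation diameter at most $1/(K^2H)$ at each $z$. Then Theorem 4 holds with $M=\lceil66HSA\,L\log(1+2K)\rceil$. This gives:

- $M=\tilde O(HSAD)$ for MNL-MDPs, with only logarithmic dependence on $B$;
- $M=\tilde O(HSA(D+HSAU))$ for MNL-MDPs with unknown reachable sets of size at most $U$;
- $M=\tilde O(H^2S^3A^2)$ for the family of all tabular MDPs.

The factor in Theorem 4 is necessary. The free scale $J$ below shows that it cannot be moved into an additive burn-in term.

**Theorem 6 (Optimality of the Factor).** There are absolute constants $c_0,c_1>0$ with the following property. Let $m\ge60$, $H\ge3$, $D\ge64\log^4m$, $J\ge1$ and $K\ge(mJD)^2$ be integers. There is an MNL-MDP with $\rho=2m$ and $B=\log m$ such that, for every algorithm, some $\theta\in\Theta$ satisfies

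$$
\mathrm{OPT}_K(\theta)\le c_1HJ\log(1/\delta)
\qquad\text{and}\qquad
\mathbb E_\theta\,\mathrm{Reg}_K\ge c_0\frac{\rho D^2}{\log^6\rho}\,HJ .
$$

We next identify the benchmark.

**Theorem 7 (Upper and Lower Bounds at Every Instance).** For every MNL-MDP and every $\theta\in\Theta$,

$$
\frac{\beta_-\,\omega_{K/\beta_-}(\theta)-104H\beta_-}{28}\ \le\ \mathrm{OPT}_K(\theta)\ \le\ (5+\log_2K)\big(\beta_+\omega_{K/\beta_+}(\theta)+H\big)+3H\beta_+ .
$$

Moreover, for every $n\le K$, Algorithm 2 is a verifier with the stated price.

Thus, at any given instance, every $\delta$-certified algorithm announces $C_K\ge\beta_-(\omega_{K/\beta_-}(\theta)/28-4H)$ with probability at least $1/2$. The modulus terms on the two sides differ by a factor of at most $\tilde O(HD)$, with no polynomial dependence on $\rho$. Theorems 4 and 7 together give a regret bound that does not refer to other algorithms.

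**Corollary 8 (Explicit Regret Bound).** Let $\Lambda=M\beta_+$. For every $\theta^\star$, Algorithm 1 with the verifiers of Algorithm 2 satisfies, with probability at least $1-4/K$,

$$
\mathrm{Reg}_K=O(\Lambda\log K)\,\big(\omega_{2K/\Lambda}(\theta^\star)+H\big).
$$

Finally, variance gives an upper bound on the modulus, but variance adaptation can be far from optimal. Let $\mathrm{Var}_\pi(\theta)$ be the variance of the return of $\pi$. The quantity $\mathcal V(\theta)=\sup_\pi\{\mathrm{Var}_\pi(\theta)-H\Delta_\pi(\theta)\}$ measures the variance of nearly optimal policies.

**Proposition 9 (Variance Bound).** For all $\theta$ and $y>0$,

$$
\omega_y(\theta)\le11b\sqrt{D\,\mathcal V(\theta)\,y}+60\rho b^2DH .
$$

**Proposition 10 (Variance Adaptation Is Not Instance-Optimal).** For every $K$ and $H\ge3$ there is an MNL-MDP, with $D$, $B$ and $\rho$ absolute constants, and a finite set $\mathcal U\subset\Theta$ with the following properties. EPI has expected regret $O(H\log^3(KH))$ at every point of $\mathcal U$. The algorithm VA-MNL of Kim et al. (2026) has expected regret at least $H\sqrt K/168$ at some point of $\mathcal U$. So does every algorithm that only plays policies which are optimal for some parameter.

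Three limitations remain besides computation. We assume a known initial distribution, whereas Kim et al. allow arbitrary initial states. Theorem 6 proves optimality in $\rho$ and the total dimension over convex parameter sets, and does not settle the dependence on $H$ in the block model $D=dH$. We also do not know how far the gap between $\beta_-$ and $\beta_+$ can be reduced.

## References

- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- L. Birgé, P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- P. Boudart, P. Gaillard, A. Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, 2026.
- W. Cho, T. Hwang, J. Lee, M. Oh. Randomized exploration for reinforcement learning with multinomial logistic function approximation. NeurIPS, 2024.
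- C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: towards accountable reinforcement learning. ICML, 2019.
- K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 2003.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.
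- T. Hwang, M. Oh. Model-based reinforcement learning with multinomial logistic function approximation. AAAI, 2023.
- S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
- W. Kim, M. Oh, G. Iyengar, A. Zeevi. Variance-adaptive optimal algorithm for reinforcement learning with multinomial logit function approximation. arXiv:2605.28364, 2026.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- L.-F. Li, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. NeurIPS, 2024.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- J. Park, J. Kwon, D. Lee. Infinite-horizon reinforcement learning with multinomial logit function approximation. AISTATS, 2025.
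- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## Appendix A: Missing Proofs

We write $\mathbf I_z(\theta)$ for the covariance of $\phi(z,s')$ under $P_z(\cdot;\theta)$, and $\|u\|_{\mathbf A}^2=u^\top\mathbf Au$. Lemma 11, which compares the divergences, is in Appendix B.

### A.1 Proof of Lemma 1

Under $\theta$, the factor $\sqrt{P_z(s';\vartheta)/P_z(s';\theta)}$ has conditional mean $1-\mathrm{hel}_z\le e^{-\mathrm{hel}_z}$. Hence

$$
\exp\Big(\sum_{i\le k}\sum_h\mathrm{hel}_{z_{i,h}}-\tfrac12\big(\mathcal L_k(\vartheta)-\mathcal L_k(\theta)\big)\Big)
$$

is a nonnegative supermartingale starting at one. Ville's inequality gives the first claim. Taking one factor per episode gives the second. ∎

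### A.2 Proof of Lemma 2

Interrupt the procedure just before drawing a transition that would bring the running sum of $\mathrm{hel}_z$ to $1/32$ or more. The event $F=E\cup\{Y\ge1/32\}$ is determined by the interrupted transcript.

Under $\theta$, the product over its transitions of

$$
\frac{\sqrt{P_z(s';\vartheta)/P_z(s';\theta)}}{1-\mathrm{hel}_z}
$$

has mean one, by optional stopping. Also $\prod(1-\mathrm{hel}_z)\ge31/32$. So the Hellinger affinity $a$ between the two laws of the interrupted transcript is at least $31/32$. Their total variation distance is at most $\sqrt{1-a^2}\le1/4$. Therefore $\mathbb P_\theta(F)\ge\mathbb P_\vartheta(F)-1/4\ge\mathbb P_\vartheta(E)-1/4$. ∎

### A.3 Proof of Lemma 3

Let $p_t$ be the density of an episode under $\pi$ and $\theta_t$. Each $\log P_z(s';\cdot)$ is concave, and the other factors of the density do not depend on the parameter. Hence

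$$
p_t\ge p_0^{1-t}p_1^t. \tag{4}
$$

Taking logarithms and integrating against $p_0$ gives the first part of (1).

By the AM–GM inequality, the mixture $(1-t)p_0+tp_1$ also dominates $p_0^{1-t}p_1^t$. By Jensen's inequality,

$$
\int p_0^{1-t}p_1^t\ge e^{-t\,\mathrm{KL}_\pi}\ge1-t\,\mathrm{KL}_\pi .
$$

So $p_t$ and the mixture are within $t\,\mathrm{KL}_\pi$ in total variation. Returns lie in $[0,H]$, which gives the second part of (1).

Now let $g=V_{\pi_0}-V_\pi$. Applying (1) to both policies,

$$
t\,g(\theta_1)\le g(\theta_t)-(1-t)g(\theta_0)+Ht(\mathrm{KL}_\pi+\mathrm{KL}_{\pi_0}).
$$

We have $g(\theta_t)\le\Delta_\pi(\theta_t)$ and $-g(\theta_0)\le\Delta_{\pi_0}(\theta_0)$. Since $\Delta_\pi(\theta_1)=\Delta_{\pi_0}(\theta_1)+g(\theta_1)$, inequality (2) follows. ∎

### A.4 Proof of Theorem 4

**Validity.** Given the past, the verifier of a round has a valid certificate with probability at least $1-\delta$, under any parameter. In that case the regret of the round before its last episode is at most $R(\vartheta)$, and the last episode adds at most $H$. There are at most $K$ rounds, so EPI is $K\delta$-certified.

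**Reduction to $\mathcal N$.** Let $\theta^\circ\in\mathcal N$ be in the cell of $\theta^\star$, so that $R(\theta^\circ)\le R(\theta^\star)+H$. The certificate is a function of the transcript, whose laws under $\theta^\circ$ and $\theta^\star$ are within $1/K$ in total variation. It suffices to prove

$$
\mathbb P_{\theta^\circ}\big(C_K\le24M(R(\theta^\circ)+H)\big)\ge1-2/K. \tag{5}
$$

Work under $\theta^\circ$, and let the rounds continue indefinitely. Call a round *early* if it starts within the first $K$ episodes. The early rounds contain at most $2K$ episodes.

**Every chosen parameter is cheap.** By Lemma 1 with $x=L$ and a union bound, with probability at least $1-1/K$, for all $k$ and $\vartheta\in\mathcal N$,

$$
0\le\sum_{i\le k}\sum_h\mathrm{hel}_{z_{i,h}}(\theta^\circ,\vartheta)\le\tfrac12\big(\mathcal L_k(\vartheta)-\mathcal L_k(\theta^\circ)\big)+L .
$$

Call this event $\mathcal E$. On $\mathcal E$, the point $\theta^\circ$ is always eligible in step 1. Hence the parameter $\vartheta$ chosen after $k$ episodes satisfies

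$$
R(\vartheta)\le R(\theta^\circ),\qquad \sum_{i\le k}\sum_h\mathrm{hel}_{z_{i,h}}(\theta^\circ,\vartheta)\le2L. \tag{6}
$$

**Few rounds are informative.** Call a round *informative* if the sum of $\mathrm{hel}_z(\theta^\circ,\vartheta)$ over its own transitions is at least $1/32$. We claim that, on $\mathcal E$, at most $M$ early rounds are informative. Let

$$
\mathbf J_k=\frac{\mathrm{Id}}{4B_\theta^2}+\sum_{i\le k}\sum_h\mathbf I_{z_{i,h}}(\theta^\circ).
$$

Consider an informative round occupying episodes $k+1,\dots,k'$, and put $u=\vartheta-\theta^\circ$. By (6) and Lemma 11,

$$
\|u\|^2_{\mathbf J_k}\le1+36b^2L\le37b^2L,\qquad \|u\|^2_{\mathbf J_{k'}-\mathbf J_k}\ge\frac4\rho\cdot\frac1{32}.
$$

Therefore $\det\mathbf J_{k'}\ge\big(1+\frac1{296\rho b^2L}\big)\det\mathbf J_k$, and the log-determinant grows by at least $1/(300\rho b^2L)$. Its total growth over $2K$ episodes is at most $D\log(1+8KHB^2)$. This proves the claim.

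**Few rounds occur.** Call a round *productive* if it is informative or lasts $n$ episodes. Under $\vartheta$, a round for $\vartheta$ lasts $n$ episodes with probability at least $1/2$. By Lemma 2, each round is productive with conditional probability at least $1/4$ under $\theta^\circ$. By the Azuma–Hoeffding inequality, more than $2M$ of the first $24M$ rounds are productive, except with probability

$$
\exp\big(-2(4M)^2/(24M)\big)\le e^{-M}\le1/K .
$$

At most $\lceil K/n\rceil\le M$ early rounds last $n$ episodes. So on $\mathcal E$ at most $2M$ early rounds are productive. With probability at least $1-2/K$, therefore, $\mathcal E$ holds and there are fewer than $24M$ early rounds. By (6), each adds at most $R(\theta^\circ)+H$ to the certificate. This proves (5). The last statement of the theorem uses $K\delta\le1/K$. ∎

### A.5 Proof of Corollary 5

Lemmas 1 and 2 hold for arbitrary kernels, with $\mathcal L_k=\infty$ allowed. Given the cells, the MNL structure was used in A.4 only to count informative rounds.

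In an informative round, let $o(z)$ count the earlier visits to $z$, and let $w(z)$ count the visits during the round. Then $\sum_zo(z)\mathrm{hel}_z\le2L$ by (6), while $\sum_zw(z)\mathrm{hel}_z\ge1/32$. So some $z$ satisfies

$$
w(z)\ge\max\Big\{1,\frac{o(z)}{64L}\Big\}\ge\frac{1+o(z)}{65L}.
$$

The potential $\sum_z\log(1+\text{visits to }z)$ thus grows by at least $1/(66L)$. It is at most $HSA\log(1+2K)$ after the early rounds, which gives the stated $M$.

It remains to count cells. Unknown reachable sets multiply the number of MNL cells by at most $(S+1)^{HSAU}$. For tabular MDPs, rounding each probability to a grid of width $1/(SK^2H)$ gives $\log N\le HS^2A\log(1+SK^2H)$. ∎

### A.6 Proof of Theorem 6

**The instance.** Let $\lambda=\log m\ge4$. By Hoeffding's inequality for random sign vectors and a union bound, there is a set $\mathcal U$ of $\lfloor e^{D/(4\lambda^2)}\rfloor$ unit vectors with $|u^\top v|\le1/\lambda$ for distinct $u,v\in\mathcal U$. Put $\ell=\log|\mathcal U|$, so that

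$$
D\ge\ell\ge D/(8\lambda^2)\ge8\lambda^2 .
$$

Let $\Theta$ be the convex hull of $\mathcal U$, and let $\varepsilon\in(0,1]$. The initial state has two actions for each *label* $u\in\mathcal U$. Later actions have no effect.

- **Probe $u$.** Step 1 leads uniformly to one of $J$ states, using zero features. From one of them, step 2 leads to a *hit* state with feature $\lambda u$ or to one of $m$ *miss* states with feature zero. The episode earns no reward.
- **Play $u$.** Step 1 is deterministic. Step 2 leads to a good state with feature $\varepsilon u$ or a bad state with feature zero. The good state earns reward one at each of the remaining $H-2$ steps.

All other transitions are deterministic and all other rewards are zero. A probe hits with probability $q(u^\top\theta)/J$, where $q(x)=m^x/(m^x+m)$. On $\Theta$ we have $u^\top\theta\in[-1/\lambda,1]$, so $q\in[1/(1+em),1/2]$. The other transition probabilities vary by a factor of at most $e^2$. Hence $\rho=2m$ and $B=\lambda$ are valid.

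Give a probe weight $1$ and a play weight $\varepsilon$. Under $v\in\mathcal U$, playing $v$ is optimal. The logistic function has slope at least $0.196$ on $[-1,1]$, and $H-2\ge H/3$. It follows that

$$
\text{every action with label }u\ne v\text{ has regret at least }H/21\text{ times its weight.} \tag{7}
$$

**Verification is cheap.** Fix $v\in\mathcal U$. If $\theta\in\Theta$ has $v^\top\theta>3/4$, the coefficient of $v$ in any convex representation of $\theta$ exceeds $2/3$. Then $u^\top\theta<1/2$ for all $u\ne v$, so playing $v$ is optimal.

Probe $v$ for $n_0=\lceil cJ\log(1/\delta)\rceil$ episodes, announcing $Hn_0$. If there are at least $3n_0/(8J)$ hits, play $v$ from then on and keep this certificate. Otherwise announce $\infty$. Note that $q(1)=1/2$ and $q(3/4)<0.27$. For a large absolute constant $c$, Chernoff's bound shows that the test passes with probability at least $1/2$ under $v$, and with probability at most $\delta$ whenever $v^\top\theta\le3/4$. Thus, for every $\varepsilon$ and $K$,

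$$
\mathrm{OPT}_K(v)\le c_1HJ\log(1/\delta). \tag{8}
$$

**Search is expensive.** Set

$$
\varepsilon=\frac1{mJ},\qquad\gamma=\frac\ell8\ge\lambda^2,\qquad T=\frac{mJ\gamma^2}{16\lambda^2}\ge m .
$$

Fix any algorithm. Its total weight reaches $T$ within $K$ episodes, since $K\varepsilon\ge T$. For $v\in\mathcal U$, stop when the total weight reaches $T$ or the weight on label $v$ reaches $T/m$. Let $E_v$ be the event that the second condition holds at stopping. At that time the total weight is at most $2T$, and the weight on $v$ is at most $2T/m$. On any run, at most $2m$ of the events $E_v$ occur.

We compare with a Gaussian mixture, as in Kakade and Ng (2004). The kernels are defined for every $w\in\mathbb R^D$. Let $\mathbb Q$ be the average of $\mathbb P_w$ over $w\sim\mathsf N(0,\mathrm{Id}/\gamma)$. For the transcript stopped as above, data processing gives

$$
\mathrm{KL}(\mathbb P_v,\mathbb Q)\le\frac\gamma2+\mathbb E_{w\sim\mathsf N(v,\mathrm{Id}/\gamma)}\,\mathrm{KL}(\mathbb P_v,\mathbb P_w). \tag{9}
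$$

Shifting the logit of a Bernoulli$(q)$ law by $\xi$ gives divergence $\log(1-q+qe^\xi)-q\xi\le q(e^\xi-1-\xi)$. If $\xi$ is a centered Gaussian of variance $s^2\le1$, the mean of this bound is at most $qs^2$.

In the chain rule for the last term of (9), a probe of $u$ therefore contributes at most $q(u^\top v)\lambda^2/(J\gamma)$, and a play contributes at most $\varepsilon^2/\gamma$. For $u\ne v$ we have $q(u^\top v)\le3/m$. So the contribution per unit weight is at most $3\lambda^2/(mJ\gamma)$ on labels other than $v$, and at most $\lambda^2/(J\gamma)$ on label $v$. Hence

$$
\mathrm{KL}(\mathbb P_v,\mathbb Q)\le\frac\gamma2+\frac{8\lambda^2T}{mJ\gamma}=\gamma=\frac\ell8 .
$$

Let $\bar p$ and $\bar q$ be the averages over $v$ of $\mathbb P_v(E_v)$ and $\mathbb Q(E_v)$. Then $\bar q\le2me^{-\ell}\le e^{-\ell/2}$. Data processing and joint convexity of the binary divergence give

$$
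\bar p\,\ell/2-\log2\le\ell/8,
$$

so $\bar p\le1/2$. Choose $v$ with $\mathbb P_v(E_v)\le1/2$. Outside $E_v$, the other labels receive weight at least $T/2$. By (7), $\mathbb E_v\mathrm{Reg}_K\ge HT/84$. Finally, $T\ge mJD^2/(2^{16}\lambda^6)$. Together with (8), this proves the theorem. ∎

### A.7 Proof of Theorem 7 and Corollary 8

**Upper bound.** Write $\beta=\beta_+$ and consider Algorithm 2. Under $\vartheta$, Ville's inequality for the $N$ likelihood ratios shows that rejection has probability at most $1/2$. It remains to prove that the certificate is valid under an arbitrary $\theta\in\Theta$.

Suppose the algorithm has not rejected after episode $k$. Comparing with the point of $\mathcal N$ in the cell of $\theta$ gives $\mathcal L_k(\vartheta)-\mathcal L_k(\theta)\le\log(2N)+1$. By Lemmas 1 and 11, with probability at least $1-\delta$, every such $k$ satisfies

$$
\sum_{i\le k}\mathrm{KL}_{\pi_i}(\vartheta,\theta)\le6Hb\sum_{i\le k}\mathrm{Hel}_{\pi_i}(\vartheta,\theta)\le6Hb\log(3N/\delta)=\beta. \tag{10}
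$$

Let $j=\lfloor\log_2k\rfloor$, so that $\mu_j$ has been played $r=k-2^j+1\le2^j$ times. By (10), each completed block has regret at most $W$. This settles the case $j=0$.

For $j\ge1$, put $t=r/2^j$ and $\theta_t=(1-t)\vartheta+t\theta$. By (1) and (10),

$$
2^j\mathrm{KL}_{\mu_j}(\vartheta,\theta_t)\le r\,\mathrm{KL}_{\mu_j}(\vartheta,\theta)\le\beta,
$$

so $\Delta_{\mu_j}(\theta_t)\le2^{-j}W$. The previous policy $\mu_{j-1}$ has regret at most $2^{1-j}W$ at both $\vartheta$ and $\theta$, and $\mathrm{KL}_{\mu_{j-1}}(\vartheta,\theta)\le2^{1-j}\beta$. Apply (2) with $\pi=\mu_j$ and $\pi_0=\mu_{j-1}$, and multiply by $r$:

$$
r\Delta_{\mu_j}(\theta)\le2W+3W+3H\beta .
$$

Adding the $j\le\log_2K$ earlier blocks gives $\mathrm{Reg}_k\le R(\vartheta)$. So Algorithm 2 is a verifier, and $n=K$ gives the upper bound.

For Corollary 8, substitute this price into Theorem 4. If $K\ge M$, then $n\le2K/M$. If $K<M$, the bound $\mathrm{Reg}_K\le HK$ suffices.

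**Lower bound.** Write $\beta=\beta_-$, so that $e^{8\beta}\delta=K^{-2}$. Suppose a $\delta$-certified algorithm has $\mathbb P_\theta(C_K\le R)\ge1/2$. By (3), it suffices to find, for each $x\in(0,K]$, a policy $\mu$ such that

$$
x\,\mathrm{KL}_\mu(\theta,\theta')\le\beta\quad\Longrightarrow\quad x\Delta_\mu(\theta')\le28R+104H\beta. \tag{11}
$$

This is trivial for $x<1$, so let $x\ge1$.

*Step 1: the policy.* Stop the algorithm at $\tau=\min\{\lfloor x\rfloor,\min\{k:C_k>R\}\}$. Let $\bar\pi$ be the uniform mixture of $\pi_1,\dots,\pi_\tau$, and put $R'=R+H$. Validity of the certificate before the last episode gives

$$
\mathbb P_{\eta}\big(\tau\Delta_{\bar\pi}(\eta)>R'\big)\le\delta\qquad\text{for every }\eta\in\Theta. \tag{12}
$$

Also $x/4\le\mathbb E_\theta\tau\le x$. Let $\mu$ be the mixture of the policies $\bar\pi$ under $\mathbb P_\theta$, weighted by $\tau/\mathbb E_\theta\tau$.

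Fix $\theta'$ satisfying the hypothesis of (11). Abbreviate $\mathrm{KL}_\pi=\mathrm{KL}_\pi(\theta,\theta')$ and $\theta_t=(1-t)\theta+t\theta'$. Let $Z=\mathcal L_\tau(\theta')-\mathcal L_\tau(\theta)$. Then

$$
\mathbb E_\theta Z=\mathbb E_\theta[\tau\,\mathrm{KL}_{\bar\pi}]=\mathbb E_\theta[\tau]\,\mathrm{KL}_\mu\le\beta .
$$

Since $\mathbb E_\theta e^{-Z}=1$ and $\max\{-Z,0\}\le e^{-Z-1}$, the positive part satisfies $\mathbb E_\theta Z_+\le1.4\beta$.

*Step 2: transfer along the segment.* Inequality (4) also holds for the stopped transcript, where it reads $d\mathbb P_{\theta_t}/d\mathbb P_\theta\ge e^{-tZ}$. With (12), this gives

$$
\mathbb P_\theta\big(tZ\le8\beta,\ \tau\Delta_{\bar\pi}(\theta_t)>R'\big)\le e^{8\beta}\delta=K^{-2}.
$$

Let $\mathcal T=\{0\}\cup\{2^{-j}:0\le j\le\log_2K\}$, which has at most $K$ elements. Let $G$ be the event that $Z\le4\beta K$ and

$$
\tau\Delta_{\bar\pi}(\theta_t)\le R'\quad\text{for every }t\in\mathcal T\text{ with }tZ\le8\beta .
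$$

A union bound and Markov's inequality give $\mathbb P_\theta(G^c)\le2/K$.

*Step 3: a reference policy.* The intersection of $G$, $\{C_K\le R\}$, $\{Z\le8\beta\}$ and $\{\tau\mathrm{KL}_{\bar\pi}\le8\beta\}$ has $\mathbb P_\theta$-probability at least

$$
\frac12-\frac2K-\frac{1.4}8-\frac18>0 .
$$

On it, $\tau=\lfloor x\rfloor\ge x/2$. Fix one outcome in this intersection and call its mixture $\pi_0$. Taking $t=0$ and $t=1$ in the definition of $G$ gives

$$
x\Delta_{\pi_0}(\theta)\le2R',\qquad x\Delta_{\pi_0}(\theta')\le2R',\qquad x\,\mathrm{KL}_{\pi_0}\le16\beta .
$$

*Step 4: extrapolation.* For each outcome in $G$, take the largest $t\in\mathcal T$ with $tZ\le8\beta$. It is positive because $Z\le4\beta K$, and it satisfies $1/t\le1+Z_+/(4\beta)$. Multiply (2) by $\tau\le x$ to obtain

$$
\tau\Delta_{\bar\pi}(\theta')\le2R'+3R'\Big(1+\frac{Z_+}{4\beta}\Big)+H\big(16\beta+\tau\,\mathrm{KL}_{\bar\pi}\big).
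$$

Outside $G$, the left side is at most $HK$. Taking expectations,

$$
\mathbb E_\theta[\tau]\,\Delta_\mu(\theta')\le7R'+19H\beta .
$$

Since $\mathbb E_\theta\tau\ge x/4$ and $\beta\ge1$, this proves (11). ∎

### A.8 Proof of Proposition 9

We use a log-determinant design, as in Foster et al. (2020). Omitted arguments equal $\theta$. Let $\mathbf I_\pi=\mathbb E_\theta^\pi\sum_h\mathbf I_{z_h}$. Fix $x\le y$ and $0<\alpha\le1/(2H)$, and set

$$
\mathbf J_\mu=\mathbf I_\mu+\frac{\mathrm{Id}}{4xB_\theta^2},\qquad \xi=\frac{10b^2}x,\qquad \eta=\xi\Big(\frac1{2\alpha}+H\rho\Big).
$$

Minimize $\Delta_\mu-\eta\log\det\mathbf J_\mu$ over the closure of the bounded convex set of pairs $(\Delta_\mu,\mathbf I_\mu)$. First-order optimality gives, for every $\pi$,

$$
\Delta_\mu+\eta\operatorname{tr}(\mathbf J_\mu^{-1}\mathbf I_\pi)\le\Delta_\pi+\eta\operatorname{tr}(\mathbf J_\mu^{-1}\mathbf I_\mu).
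$$

The last trace is strictly less than $D$. By continuity, an actual policy $\mu$ satisfies these inequalities with that trace replaced by $D$. In particular, $\Delta_\mu\le\eta D$.

Suppose $x\,\mathrm{KL}_\mu(\theta,\theta')\le1$, and put $u=\theta'-\theta$. Lemma 11 gives $\|u\|_{\mathbf J_\mu}^2\le\xi$, and hence $\|u\|^2_{\mathbf I_\pi}\le\xi(D+\Delta_\pi/\eta)$ for every $\pi$.

Dividing the second part of (1) by $t$ and letting $t\to0$ gives

$$
|V_\pi(\theta')-V_\pi-u^\top\nabla V_\pi|\le H\,\mathrm{KL}_\pi(\theta,\theta') .
$$

The gradient is the covariance of the return with the score, and the score has covariance $\mathbf I_\pi$. By Cauchy–Schwarz and Lemma 11,

$$
|V_\pi(\theta')-V_\pi|\le\alpha\mathrm{Var}_\pi+\Big(\frac1{4\alpha}+\frac{H\rho}2\Big)\|u\|^2_{\mathbf I_\pi}\le\alpha\mathcal V+\Delta_\pi+\frac{\eta D}2 .
$$

Applying this to both $\pi$ and $\mu$ gives $V_\pi(\theta')-V_\mu(\theta')\le2\alpha\mathcal V+3\eta D$. Therefore

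$$
x\Delta_\mu(\theta')\le2\alpha x\mathcal V+\frac{15b^2D}\alpha+30\rho b^2DH .
$$

Optimizing over $\alpha\le1/(2H)$ proves the claim. ∎

### A.9 Proof of Proposition 10

Use the instance of A.6 with $m=60$, $J=1$, $D=\lceil64\log^460\rceil$ and $\varepsilon=K^{-1/2}$. Take $\delta=e^{-8}K^{-2}$. Then $M=O(\log^2(KH))$, so Theorem 4 and (8) give the bound for EPI.

A probe is never optimal. VA-MNL does not probe either. Its bonuses vanish when all next-step values vanish, so it assigns value zero to a probe and a positive value to a play.

Consider any algorithm that never probes, and two distinct points $v,v'\in\mathcal U$. Their logits differ by at most $2\varepsilon$, so

$$
\mathrm{KL}(\mathbb P_v,\mathbb P_{v'})\le K(2\varepsilon)^2/8=1/2 .
$$

Let $E$ be the event that $v$ is played more than $K/2$ times. Pinsker's inequality gives $\mathbb P_v(E^c)+\mathbb P_{v'}(E)\ge1/2$. By (7), the expected regret at one of the two points is at least

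$$
\frac14\cdot\frac K2\cdot\frac{H\varepsilon}{21}=\frac{H\sqrt K}{168}. \qquad∎
$$

## Appendix B: Technical Results

**Lemma 11 (Comparison of Divergences).** For $\theta,\theta'\in\Theta$, let $v_z=\|\theta'-\theta\|^2_{\mathbf I_z(\theta)}$. With all divergences evaluated at $(\theta,\theta')$,

$$
2\,\mathrm{hel}_z\le\mathrm{kl}_z\le\frac\rho2v_z,\qquad v_z\le18b^2\,\mathrm{hel}_z,\qquad \mathrm{KL}_\pi\le6Hb\,\mathrm{Hel}_\pi .
$$

*Proof.* Jensen's inequality gives $\mathrm{kl}_z\ge-2\log(1-\mathrm{hel}_z)\ge2\,\mathrm{hel}_z$.

Put $\theta_t=\theta+t(\theta'-\theta)$. Taylor's formula for the log-sum-exp function gives

$$
\mathrm{kl}_z=\int_0^1(1-t)\|\theta'-\theta\|^2_{\mathbf I_z(\theta_t)}\,dt .
$$

A variance is the least second moment about a constant, and $P_z(\cdot;\theta_t)\le\rho P_z(\cdot;\theta)$. So the squared norm in the integral is at most $\rho v_z$.

Next, $X=\log(P_z(s';\theta)/P_z(s';\theta'))$ has variance $v_z$ under $\theta$, and $|X|\le b$. For $|x|\le b$ we have $|x|\le(2+b)|1-e^{-x/2}|$. Hence

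$$
v_z\le\mathbb E_\theta X^2\le2(2+b)^2\,\mathrm{hel}_z\le18b^2\,\mathrm{hel}_z .
$$

The last inequality is a case of a known comparison (Birgé and Massart, 1998), which we verify. For $u>0$,

$$
u^2-1-2\log u=2(1-u)^2+\int_u^1\frac{2(1-s)^2}s\,ds\le\big(2+\max\{0,-2\log u\}\big)(1-u)^2 .
$$

Take $u^2$ to be the likelihood ratio of an episode under $\theta'$ against $\theta$, so that $-2\log u\le Hb$. Taking expectations under $\theta$ gives $\mathrm{KL}_\pi\le2(2+Hb)\,\mathrm{Hel}_\pi\le6Hb\,\mathrm{Hel}_\pi$. ∎
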